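\documentclass{ifacconf}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\RR}{{\mathbf{R}}}
\newcommand{\dist}{{\rm dist}}

\begin{document}
\begin{frontmatter}

\title{Time-optimal square spirals and other infinite concatenations
of arcs for two-input driftless 4D systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider driftless systems with two controls ranging in a square.
In dimension three, if the two vector fields and their bracket are
independent, a short time-optimal bang-bang trajectory along which both
controls switch is known to have at most five arcs. We give an explicit
polynomial bracket-generating system on $\RR^4$, satisfying the same
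independence condition, for which the unique time-optimal control between
two arbitrarily close points runs around the four vertices of the square
infinitely many times. For analytic bracket-generating pairs of independent
vector fields, this cannot happen in lower dimension. We also show that
every infinite sequence of vertices in which consecutive terms are adjacent
is the switching pattern of a unique time-optimal trajectory of some smooth
bracket-generating system on $\RR^4$. The examples are not generic.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A bound on the number of arcs of optimal trajectories, together with a list
of the orders in which the arcs can occur, reduces an optimal control problem
to a finite-dimensional one. It is therefore useful to know where results of
this kind stop being true. We address this question for the time-optimal
problem associated with
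\be\label{sys}
\dot q=u_1X_1(q)+u_2X_2(q),\qquad u\in[-1,1]^2,
\ee
where $X_1,X_2$ are smooth vector fields on a manifold $M$.

Bounds are available for the Heisenberg, Grushin, and Martinet models
\citep{BLD,BBLDS} and for the Cartan group \citep{ALS}. \citet{Sig} proved
that five arcs are enough near generic points in dimension three. His proof
separates two cases. When one control is constant, the single-input theory of
\citet{AS} applies. When both controls switch, the control follows the cycle
\be\label{cycle}
(1,1)\to(1,-1)\to(-1,-1)\to(-1,1)\to(1,1)
\ee
or its reverse, and a short trajectory cannot be optimal if it has a sixth
arc. This second case \citep[Lemma~1]{Sig} requires only that $X_1$, $X_2$,
and $[X_1,X_2]$ be independent.

The limits of the first case are well known. Analytic single-input systems
can have infinitely many switchings \citep{Fuller}, and any measurable scalar
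control is optimal for some smooth system \citep{Sus}. \citet{LZ} transferred
Fuller's example to a polynomial system of the form \eqref{sys} on $\RR^4$
and to a Carnot group. Along their minimizers for that system one of the two
controls is constant. This is no accident: any trajectory with a normal
extremal lift splits into finitely many pieces on each of which one control
is constant.

To go around \eqref{cycle} infinitely often, a trajectory must therefore be a
strictly abnormal spiral. Such curves have mostly been studied for controls
in a disc. Spirals can be abnormal \citep{LPS}, but they are not optimal in
analytic rank-two structures satisfying a commutativity condition \citep{MS}.
Non-smooth abnormal minimizers, with continuous controls, were found by
\citet{CJ}, \citet{RSS}, and \citet{CLN}. Corners are never optimal for the
disc \citep{HL}, so bang-bang trajectories have no counterpart there.

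We show here that the second case of \citet{Sig} fails completely in
dimension four. Theorem~\ref{t:spiral} gives a polynomial system, obtained by
adding one integrator to the Heisenberg system, with a unique time-optimal
control that repeats \eqref{cycle} infinitely many times. Four is the
smallest possible dimension for analytic bracket-generating pairs of
independent vector fields (Proposition~\ref{p:3D}). Theorem~\ref{t:words}
shows that, among smooth bracket-generating systems on $\RR^4$, the order of
the bang arcs obeys only the trivial rule that two consecutive vertices cannot
be opposite. In both theorems $X_1$, $X_2$, and $[X_1,X_2]$ are independent
everywhere, and the switchings accumulate at the initial point, where the
system is far from generic.

The added coordinate integrates the square of a function vanishing on the
candidate trajectory. This device and the cubic estimate of
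Lemma~\ref{l:cubic} go back to \citet{LS}. It was applied to singular curves
by \citet{CJ}, and with a constraint involving the area coordinate by
\citet{CLN}. The feature of the square that we exploit is that removing a
narrow U-turn saves time proportional to the shorter of its parallel sides,
which can be a high power of the side being displaced.

\section{The time-optimal problem and extensions of the Heisenberg system}

We write $X_\pm=X_1\pm X_2$ and $X_{12}=[X_1,X_2]$. System \eqref{sys} is
\emph{bracket-generating} if $X_1,X_2$ and their iterated brackets span every
tangent space. A \emph{bang arc} is a maximal open interval on which $u$ is
a.e.\ equal to one vertex of the square. Two vertices are \emph{adjacent} if
they differ in exactly one component. We set $c^\pm=\max(\pm c,0)$, and $C$
denotes absolute constants, which may change from line to line.

\subsection{Reduction to a single input}

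By the Pontryagin maximum principle \citep{AgSa}, a time-optimal trajectory
has a nowhere vanishing lift $\lambda(\cdot)$ to $T^*M$ such that the
functions $\phi_i=\langle\lambda,X_i\rangle$ satisfy $u_i\phi_i=|\phi_i|$
a.e.\ and $|\phi_1|+|\phi_2|$ is constant. The lift is \emph{normal} if this
constant is positive and \emph{abnormal} otherwise. In \citet{Sig} bang arcs
are defined by the condition $\phi_1\phi_2\ne0$. We return to that definition
in Corollary~\ref{c:open}.

Call a trajectory \emph{piecewise single-input} if it is a finite
concatenation of pieces on each of which one of the controls is a.e.\ equal
to a constant $\pm1$.

\begin{proposition}\label{p:3D}
A time-optimal trajectory with a normal lift is piecewise single-input. If
$\dim M\le3$ and $X_1,X_2$ are analytic, everywhere independent, and
bracket-generating, then every time-optimal trajectory is piecewise
single-input.
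\end{proposition}

\begin{pf}
For a normal lift, every time has a neighborhood on which some $\phi_i$ does
not vanish, and we conclude by compactness.

Under the second set of assumptions, an abnormal lift can exist only if
$\dim M=3$. By \citet[Theorem~1.1]{BFPR}, the image of an abnormal path of an
analytic bracket-generating rank-two distribution in dimension three is a
compact semianalytic curve. It is thus a finite union of points and of
analytic arcs, which can be chosen so that, writing the tangent line as
$\RR(v_1X_1+v_2X_2)$, the sign of $v_1^2-v_2^2$ is constant on each arc. A
time-optimal trajectory is injective and satisfies $\max_i|u_i|=1$ a.e. Hence
it traverses each arc once and monotonically, with a continuous control one
of whose components has modulus one throughout.
\end{pf}

\subsection{Adding one integrator to the Heisenberg system}

Let $q=(x,y,z,w)\in\RR^4$ and $p=(x,y)$. All our examples have the form
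\be\label{ext}
\begin{aligned}
\dot x&=\tfrac12(u_1+u_2),&\quad \dot z&=x\dot y-y\dot x,\\
\dot y&=\tfrac12(u_1-u_2),&\quad \dot w&=\Pi^2(\alpha\dot x+\beta\dot y).
\end{aligned}
\ee
Here $\alpha,\beta$ are smooth functions of $p$, and $\Pi$ is a locally
Lipschitz function of $(p,z)$ with smooth square and $\Pi(0)=0$. The
constraint on the control reads $|\dot x|+|\dot y|\le1$, and the vertices in
\eqref{cycle} move $p$ right, up, left, and down, in this order. We set
\[A=\tfrac12(z+xy),\qquad B=\tfrac12(z-xy),\]
so that $\dot A=x\dot y$ and $\dot B=-y\dot x$.

\begin{lemma}\label{l:rank}
For system \eqref{ext}, $X_1$, $X_2$, and $X_{12}$ are everywhere
independent. Assume that $\Pi^2$ is a polynomial of degree $4$ in $z$ with
leading coefficient $c(p)$, and that
\[g=\partial_x\big(\partial_x(c\beta)-\partial_y(c\alpha)\big)\]
has no zero of infinite order. Then \eqref{ext} is bracket-generating.
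\end{lemma}

\begin{pf}
We have $[X_+,X_-]=2\partial_z+F\partial_w$ with
$F=X_+(\Pi^2\beta)-X_-(\Pi^2\alpha)$, which gives the first claim. Moreover,
$[X_+,[X_+,X_-]]=H\partial_w$, where $H=X_+F-2\partial_z(\Pi^2\alpha)$
satisfies $\partial_z^4H=24g$. Bracketing $H\partial_w$ repeatedly with
$X_+$, $X_-$, and $[X_+,X_-]$ differentiates $H$ along a frame of $\RR^3$.
At every point one of these derivatives is nonzero.
\end{pf}

A \emph{competitor} of a trajectory is a trajectory with the same endpoints,
no larger duration, and $|\dot x|+|\dot y|=1$ a.e. By reparameterization, a
trajectory which is its own only competitor is the unique time-optimal
trajectory between its endpoints. Along a trajectory defined on $[0,T]$, set
\begin{align*}
\mu&=|\alpha\dot x|+|\beta\dot y|,& I&=\int_0^T\Pi^2\mu,\\
\nu&=(\alpha\dot x)^-+(\beta\dot y)^-,& N&=\int_0^T\nu .
\end{align*}

\begin{lemma}\label{l:cubic}
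If $q(0)=0$, $w(T)=0$, and $|\dot\Pi|\le\mu$ a.e., then $\max|\Pi|\le6N$ and
$I\le72N^3$.
\end{lemma}

\begin{pf}
Let $m=\max|\Pi|$. Since $\dot w=\Pi^2(\mu-2\nu)$, we have
$I=2\int\Pi^2\nu\le2m^2N$. Since $\Pi$ vanishes at time $0$, we also have
$m^3\le3\int\Pi^2|\dot\Pi|\le3I$. Both bounds follow.
\end{pf}

\section{A time-optimal square spiral}

In this section we take in \eqref{ext}
\be\label{poly}
\begin{gathered}
(\alpha,\beta)=(-y,x),\qquad \Pi=xyP_1P_2,\\
P_1=A-y^{16},\qquad P_2=B-x^{16}.
\end{gathered}
\ee
Thus $\dot w=\Pi^2\dot z$. Lemma~\ref{l:rank} applies with $g=3xy^2/4$, so
the system is bracket-generating.

\begin{theorem}\label{t:spiral}
For every $a>0$ small enough, system \eqref{ext}, \eqref{poly} has exactly
one time-optimal trajectory from the origin to $q_a=(a,0,2a^{16},0)$. Its
duration is less than $2a$. It is the concatenation of infinitely many bang
arcs, which follow the cycle \eqref{cycle} and accumulate only at time $0$.
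\end{theorem}

By Proposition~\ref{p:3D}, this trajectory has no normal lift.

Let us describe it. For small $r>0$, let $f(r)$ be the positive solution $s$
of
\be\label{rec}
rs+s^{16}=r^{16},
\ee
and let $G=f+f\circ f+f\circ f\circ f+\cdots$. Then $f(r)\le r^{15}$ and
$0\le f'(r)\le16r^{14}$, so that
\be\label{G}
\begin{gathered}
G(r)=f(r)+G(f(r)),\\
G(r)\le2r^{15},\qquad 0\le G'(r)\le32r^{14}.
\end{gathered}
\ee
The rotation $R(x,y)=(-y,x)$, acting trivially on $z$ and $w$, maps
trajectories to trajectories. It exchanges $A$ with $B$ and $P_1$ with $P_2$,
and it preserves $\Pi^2$, $\mu$, and $\nu$.

Set $a_{-1}=0$, $a_0=a$, and $a_{k+1}=f(a_k)$ for $k\ge0$. The segments
\[R^{-k}\big(\{a_k\}\times[-a_{k+1},a_{k-1}]\big),\qquad k\ge0,\]
form a spiral which winds counterclockwise from the origin to $(a,0)$. Its
length is $a+2G(a)$. Lift it to a trajectory starting at $0$. After applying
$R^k$, the $k$th segment is vertical, and on it \eqref{rec} gives
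\[B=\sum_{j\ge k}a_ja_{j+1}=a_k^{16}=x^{16}.\]
Hence $\Pi$ and $w$ vanish along the lift, which ends at $q_a$.

Fix a competitor $q:[0,T]\to\RR^4$ of this trajectory. We have
\begin{align*}
\dot\Pi={}&x\dot y\,P_2\,(P_1+xy-16y^{16})\\
&+y\dot x\,P_1\,(P_2-xy-16x^{16}).
\end{align*}
So $|\dot\Pi|\le\mu$ for $a$ small, and Lemma~\ref{l:cubic} applies. Also,
$N\le T^2\le4a^2$. The function
\[D(t)=\tfrac12\big(t-|x(t)|-|y(t)|\big)\]
is nonnegative, nondecreasing, and unchanged by $R$. The bound on $T$ reads
\be\label{budget}
D(T)\le G(a).
\ee

We start with an isoperimetric inequality for a quarter of a turn.

\begin{lemma}\label{l:dido}
Let $t'<t$ be such that $p(t')=(x_0,-\rho)$ and $p(t)=(r,y_1)$, with
$x_0,\rho\ge0$ and $0\le y_1\le r/4$. Assume that
$\Delta=D(t)-D(t')\le r/8$. With all integrals taken over $[t',t]$, set
\begin{gather*}
U=\int\dot x^-,\qquad V=\int\dot y^-,\qquad Y=y+\rho+V,\\
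J=\int Y\dot x^+,\qquad K=J+x_0V+rU/2.
\end{gather*}
Then $Y\ge0$ on $[t',t]$, $\Delta=\rho+U+V$, and
\be\label{dido}
B(t)-A(t')\le r\Delta-K,\qquad \int\nu\le2K.
\ee
\end{lemma}

\begin{pf}
The formula for $\Delta$ follows from
\[t-t'=(r-x_0)+2U+(y_1+\rho)+2V.\]
Since $Y(\tau)=\int_{t'}^\tau\dot y^++\int_\tau^t\dot y^-$, we have
\be\label{Y}
\int_\tau^t\dot y^-\le Y(\tau)\le y_1+\rho+2V\le r/2.
\ee
Using $B(t')=A(t')+x_0\rho$, we get
\begin{align*}
B(t)-A(t')&=x_0\rho+(\rho+V)(r-x_0)-\int Y\dot x\\
&\le r(\rho+V)-x_0V-J+rU/2,
\end{align*}
and the last expression equals $r\Delta-K$. Next,
\[\nu=y^+\dot x^++y^-\dot x^-+x^+\dot y^-+x^-\dot y^+.\]
The integrals of the four terms are at most $J$, $\Delta U$, $x_0V+J$, and
$(r/4+\Delta)U$, respectively. For the third, use
$x^+(\tau)\le x_0+\int_{t'}^\tau\dot x^+$, Fubini's theorem, and \eqref{Y}.
For the fourth, use $x^-\le U$. The sum is at most $2K$.
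\end{pf}

We say that $t$ is a \emph{checkpoint} of \emph{radius} $r>0$ and
\emph{error} $e$ if, after applying a power of $R$ to the trajectory,
\[x(t)=r,\qquad 0\le y(t)\le r/4,\qquad |P_2(t)|=e.\]
Its \emph{delay} is $d=D(t)-G(r)$. By \eqref{budget}, $T$ is a checkpoint of
radius $a$, zero error, and nonpositive delay.

The core of the proof is the next lemma, which passes from a checkpoint to
one lying a quarter of a turn earlier.

\begin{lemma}\label{l:step}
Let $a$ be small enough. Let $t$ be a checkpoint of radius $r\le a$, error
$e$, and delay $d$, and set $s=f(r)$.

(i) If $D(t)\le r/8$, then
\[d\ge\int_0^t\nu-\frac er-2s^{15}.\]

(ii) If $d\le s^3$ and $e\le rs^3$, then there is a checkpoint $t'<t$ of
radius $r'\in[s/2,2s]$ whose error and delay satisfy
\be\label{step}
e'\le C\frac{N^{3/2}}{(r')^{5}},\qquad d\ge d'+2K-2\,\frac{e+e'}{r}.
\ee
Here $K$ is given by Lemma~\ref{l:dido}, which applies on $[t',t]$ with
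$\rho=r'$ and $x_0>0$.
\end{lemma}

\begin{pf}
Rotate the trajectory as in the definition of a checkpoint. In both cases
$D(t)\le r/8$, so Lemma~\ref{l:dido} applies on $[0,t]$ with $x_0=\rho=0$. We
mark the corresponding quantities with the index $0$. Since
$B(t)\ge r^{16}-e\ge rs-e$, we obtain
\be\label{K0}
K_0=J_0+rU_0/2\le r(D(t)-s)+e.
\ee
Claim (i) follows from \eqref{G} and $\int_0^t\nu\le2K_0\le K_0/r$.

In case (ii) we have $D(t)\le s+2s^3$. Then \eqref{K0} and $D(t)=U_0+V_0$
yield
\[J_0\le3rs^3,\qquad U_0\le6s^3,\qquad |V_0-s|\le7s^3.\]
Consider the compact set
\[E=\{\tau\in[0,t]\mid s/10\le x(\tau)\le s/5,\ Y_0(\tau)\le s^2\}.\]
As $x$ goes from $0$ to $r$,
\[\int_E\dot x^+\ge s/10-J_0/s^2\ge s/20.\]
On $E$ we have $|y+s|\le2s^2$, hence $|xy|\ge s^2/20$ and
$\mu\ge s\dot x^+/2$. Moreover,
\[B(\tau)=V_0\,x(\tau)-\int_0^\tau Y_0\dot x\ge V_0\,x(\tau)-J_0,\]
so that $P_2\ge s^2/20$ on $E$. Therefore
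\[s^{10}\min_EP_1^2\le CI\le CN^3.\]
Let $t'\in E$ attain this minimum and write $p(t')=(x_0,-r')$. Applying $R$
shows that $t'$ is a checkpoint of radius $r'$ and error $e'=|P_1(t')|$. This
proves the bounds on $r'$ and $e'$.

Now apply Lemma~\ref{l:dido} on $[t',t]$. By \eqref{rec} and \eqref{dido},
\be\label{gain}
r(\Delta-s)\ge K+s^{16}-(r')^{16}-e-e'.
\ee
Set
\[\Gamma=d-d'=\Delta-s+G(r')-G(s).\]
On $[0,2s]$, both $G$ and the $16$th power are $s^2$-Lipschitz. Since
$\Delta=r'+U+V$, it follows that
\[|r'-s|\le2(|\Gamma|+U+V),\]
and \eqref{gain} gives
\[r\Gamma\ge K-e-e'-4s^2(|\Gamma|+U+V).\]
We have $K\ge s(U+V)/10$, because $x_0\ge s/10$. For $a$ small we deduce that
\[r\Gamma+r|\Gamma|/2\ge K/2-e-e'.\]
Whatever the sign of $\Gamma$, this implies
$\Gamma\ge K/(3r)-2(e+e')/r$, and \eqref{step} follows.
\end{pf}

{\bf Proof of Theorem~\ref{t:spiral}.}
Let $\theta=N^{1/14}$, which tends to zero with $a$, uniformly over
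competitors. Starting from $t_0=T$, we construct checkpoints
$t_0>t_1>\cdots$, of radii $r_k$, errors $e_k$, and delays $d_k$, by applying
Lemma~\ref{l:step}(ii) as long as $f(r_k)>\theta$.

Let us check that this is allowed. Suppose that $t_0,\dots,t_k$ have been
constructed. For $1\le j\le k$ we have $\theta/2\le r_j\le r_{j-1}/2$ and
$e_j\le C\theta^{21}r_j^{-5}$, while $e_0=0$. Summing a geometric series,
\be\label{errors}
\sum_{j\le k}\frac{e_j}{r_j}\le C\theta^{15}.
\ee
Adding up the inequalities \eqref{step} and using \eqref{dido}, we get
\be\label{sum}
0\ge d_0\ge d_k+\int_{t_k}^T\nu-C\theta^{15}.
\ee
Thus $d_k$ and $e_k/r_k$ are at most $C\theta^{15}\le\theta^3$. If
$f(r_k)>\theta$, the hypotheses of Lemma~\ref{l:step}(ii) hold at $t_k$.

Assume that $N>0$. The construction then stops at some $k$ with
$f(r_k)\le\theta$. We have $D(t_k)\le r_k/8$: this follows from
\eqref{budget} if $k=0$, and from \eqref{sum} and $r_k\ge\theta/2$ otherwise.
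Combining Lemma~\ref{l:step}(i) with \eqref{errors} and \eqref{sum}, we find
\[0\ge N-C\theta^{15}=\theta^{14}-C\theta^{15},\]
which is false for $a$ small.

Hence $N=0$. The construction never stops and all errors vanish. We then have
\[0\ge d_k\ge d_{k+1}+2K_k,\qquad d_k\ge-G(r_k)\to0,\]
where $K_k$ is the value of $K$ on $[t_{k+1},t_k]$. It follows that
$d_k=K_k=0$ for every $k$, and that $t_k\le2G(r_k)+2r_k\to0$.

The equality $K_k=0$ means that $U=V=J=0$. So, after applying $R^k$, the
curve $p$ restricted to $[t_{k+1},t_k]$ moves right along $y=-r_{k+1}$ and
then up along $x=r_k$. At the corner $A=r_{k+1}^{16}$ and $B=r_k^{16}$, and
the identity $B=A-xy$ gives $r_{k+1}=f(r_k)$. Therefore $r_k=a_k$ for every
$k$, and the competitor is the spiral. \hfill$\square$

Arbitrarily many switchings of both controls persist on open sets of
endpoints, and also occur along normal extremals.

\begin{corollary}\label{c:open}
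Let $a$ be as in Theorem~\ref{t:spiral}. For every $n$ there is a
neighborhood $W$ of $q_a$ such that, along every time-optimal trajectory from
$0$ to a point of $W$, both controls change sign at least $n$ times. For a
dense set of endpoints in $W$, these trajectories have a normal lift for which
$\{\phi_1\phi_2\ne0\}$ has at least $n$ connected components.
\end{corollary}

\begin{pf}
By the theorems of Chow and Filippov, minimizers exist and the minimum time
$\mathcal T$ from $0$ is continuous. By compactness and uniqueness, the
optimal controls converge weakly to that of the spiral as the endpoint tends
to $q_a$. Fix $2n+1$ consecutive arcs of the spiral, not including the last
one. If $W$ is small, the mean of $u$ on each of them is close to the
corresponding vertex. So $u$ lies in the open quadrant of that vertex on a
subset of positive measure, which proves the first claim.

The points at which $\mathcal T-\varphi$ has a local minimum for some smooth
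$\varphi$ are dense. A minimizer reaching such a point solves a problem with
free endpoint, and so has a normal lift. The nonzero vector $(\phi_1,\phi_2)$
then visits the closures of the quadrants above. Between two opposite closed
quadrants it has to cross one of the other two open quadrants.
\end{pf}

\begin{remark}
Give $x,y,z,w$ the weights $1,1,2,70$. The vector fields defined by
\eqref{poly} lower the weighted degree of polynomials, so their brackets of
length greater than $70$ vanish. The endpoint of a trajectory from $0$ is
therefore determined by the endpoint of the trajectory with the same control
in the free Carnot group of rank $2$ and step $70$. The control of
Theorem~\ref{t:spiral} is thus uniquely time-optimal in that group as well.
\end{remark}

\section{Arbitrary concatenations of bang arcs}

If two consecutive bang arcs correspond to opposite vertices, the trajectory
retraces its steps and is not optimal. For smooth systems on $\RR^4$ there is
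no other universal restriction.

\begin{theorem}\label{t:words}
Let $(u^k)_{k\ge0}$ be a sequence of vertices of $[-1,1]^2$ such that $u^k$
and $u^{k+1}$ are adjacent for every $k$. Then there exist a smooth
bracket-generating system of the form \eqref{ext} and times $\tau_k$ strictly
decreasing to $0$ such that the trajectory starting at the origin with control
$u^k$ on $(\tau_{k+1},\tau_k)$ is the unique time-optimal trajectory between
its endpoints.
\end{theorem}

One can choose a sequence in which every finite word with adjacent consecutive
vertices occurs infinitely often. This gives a single system for which every
such word is realized by arbitrarily short time-optimal trajectories,
arbitrarily close to the origin.

We first construct the system. Let $\epsilon_1,\epsilon_2$ be the canonical
basis of $\RR^2$, and let $b_k\in\{\pm\epsilon_1,\pm\epsilon_2\}$ be the value
of $\dot p$ for the control $u^k$. Then $b_k\perp b_{k+1}$. Set $b_{-1}=b_1$.
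Given $\ell_0>0$, define recursively
\begin{align*}
\sigma_{2k}&=\exp(-1/\ell_k),& \eta_j&=\exp(-1/\sigma_j),\\
\sigma_{2k+1}&=\eta_{2k}^{10},& \ell_{k+1}&=\eta_{2k+1}^{10},
\end{align*}
so that
\[\ell_k\gg\sigma_{2k}\gg\eta_{2k}\gg\sigma_{2k+1}\gg\eta_{2k+1}
\gg\ell_{k+1}.\]
All the estimates below hold for $\ell_0$ small enough, uniformly in $k$. Let
\[\tau_k=\sum_{m\ge k}\ell_m,\quad c_k=\sum_{m\ge k}\ell_mb_m,\quad
S_k=[c_{k+1},c_k].\]
The candidate trajectory is the lift of the polygon with sides $S_k$, run from
$0$ to $c_0$.

On a horizontal side $S_k$, the functions $y$ and $A$ take constant values
$y_k$ and $A_k$, with $|y_k|/\ell_{k+1}$ close to $1$ and
$|A_k|\le\ell_{k+2}$. Fix a smooth $\kappa$ supported in $[0.9,1.1]$ with
$\kappa(1)=1$. The sum over horizontal sides
\[\xi(y)=\sum A_k\,\kappa(y/y_k)\]
is smooth, and $A=\xi(y)$ on every horizontal side. Define $\zeta$ in the same
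way, so that $B=\zeta(x)$ on every vertical side. Then
\[Q=(A-\xi(y))(B-\zeta(x))\]
vanishes along the candidate.

Next, fix smooth functions $\kappa_i,\chi_i:\RR\to[0,1]$, $i=0,1$, and
$\psi:[0,\infty)\to[0,1]$ such that:
\begin{itemize}
\item $\kappa_0$ is supported in $[0.5,3]$ and equals $1$ on $[0.55,2]$;
\item $\kappa_1$ is supported in $[0.1,0.4]$ and equals $1$ on $[0.15,0.35]$;
\item $\{\chi_0>0\}=(0.6,0.7)$ and $\{\chi_1>0\}=(0.2,0.3)$;
\item $\psi$ is nondecreasing, $\psi(s)=s$ for $s\le1/4$, and $\psi$ is
constant on $[1/2,\infty)$.
\end{itemize}
Write each $j\ge0$ as $j=2k+i$ with $i\in\{0,1\}$. Let $v_{2k}=b_{k-1}$ and
$v_{2k+1}=b_{k+1}$, both of which are orthogonal to $S_k$. With $|\cdot|$ the
Euclidean norm, set
\begin{align*}
\omega(p)&=p+\sum_j\sigma_j\,\kappa_i\Big(\frac{|p|}{\ell_k}\Big)v_j,\\
h(p)&=\sum_j\eta_j\,\chi_i\Big(\frac{|\omega(p)|}{\ell_k}\Big)\,
\psi\Big(\frac{\dist(p,S_k)}{\sigma_j}\Big).
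\end{align*}
We take in \eqref{ext}
\[(\alpha,\beta)=\omega,\qquad \Pi=\big(h^2+\alpha^4\beta^4Q^2\big)^{1/2}.\]

In each of the two sums the terms have disjoint supports. The $j$th term of
$h$ is supported in an annulus which meets the polygon only in the interior of
$S_k$, and on which $\omega=p+\sigma_jv_j$. Hence $\Pi=0$ and $w=0$ along the
candidate. The square of this term is smooth, with derivatives of order $m$
bounded by a constant depending on $m$ times $\eta_j^2\sigma_j^{-m}$. So $h^2$
is smooth. Similarly, $\omega-p$ is smooth and compactly supported, and it
tends to zero in every $\mathcal C^m$ norm as $\ell_0\to0$.

In Lemma~\ref{l:rank} we have $c=\alpha^4\beta^4/16$. For $\omega=p$ this
would give $g=(3x^2y^5-5x^4y^3)/4$, with $\partial_x^2\partial_y^5g=180$. For
$\ell_0$ small, this derivative is therefore nonzero everywhere, and the
system is bracket-generating.

Fix a competitor $q:[0,T]\to\RR^4$ of the candidate. The next lemma shows
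that, when $N$ is small, it passes close to the polygon in each annulus.

\begin{lemma}\label{l:gate}
We have $|\dot\Pi|\le\mu$. Moreover, there exist times $T>t_0>t_1>\cdots$ such
that $p(t_j)$ lies in the $j$th annulus and $\delta_j=\dist(p(t_j),S_k)$
satisfies
\be\label{gate}
N\le\eta_j^9\quad\Longrightarrow\quad\delta_j\le\eta_jN.
\ee
\end{lemma}

\begin{pf}
In the $j$th annulus $\dot\omega=\dot p$, so that
\be\label{radial}
|\omega|\,\Big|\frac{d}{dt}|\omega|\Big|\le\mu.
\ee
At the points of this annulus where $\dist(p,S_k)\le\sigma_j/2$, we have
$\langle\omega,v_j\rangle\ge\sigma_j/3$. There the derivative of
$\dist(p,S_k)$ is at most $3\mu/\sigma_j$ in modulus. Hence
$|\dot h|\le C\eta_j\sigma_j^{-2}\mu\le\mu/2$. The derivative of
$\alpha^2\beta^2Q$ is bounded by $C|\alpha\beta|(|\dot x|+|\dot y|)\le\mu/2$.
Thus $|\dot\Pi|\le\mu$, and Lemma~\ref{l:cubic} applies.

For $\rho\le0.7\ell_0$, let $t(\rho)$ be the first time at which
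$|\omega|=\rho$. By \eqref{radial} and the area formula,
\[\int_0^{0.7\ell_0}\rho\,h(p(t(\rho)))^2\,d\rho\le I\le72N^3.\]
So there is $\rho_j$ in the middle third of the interval
$\ell_k\{\chi_i>0\}$ such that, for $t_j=t(\rho_j)$,
\[\psi(\delta_j/\sigma_j)\le C\frac{N^{3/2}}{\ell_k\eta_j}.\]
If $N\le\eta_j^9$, the right-hand side is at most $\eta_jN<1/4$, which gives
\eqref{gate}. The times $t_j$ decrease because the levels $\rho_j$ do.
\end{pf}

{\bf Proof of Theorem~\ref{t:words}.}
We prove by induction that $N\le\eta_n^9$ for every $n\ge0$. Assume that
$N\le\eta_j^9$ for all $j<n$, which is an empty assumption when $n=0$. Set
$t_{-1}=T$ and $\delta_{-1}=0$. Cut the competitor into the pieces
$[t_j,t_{j-1}]$, $0\le j<n$, and the initial piece $[0,t_{n-1}]$. Let $S_m$ be
the side near which the initial piece ends. Thus $n\in\{2m+1,2m+2\}$, or
$n=m=0$.

The \emph{excess} of a piece is its duration minus the $\ell^1$ distance
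between the values of $p$ at its ends. On a piece of excess $e$, the total
motion of $x$ and $y$ against the directions of their increments is $e/2$. In
particular, $p$ stays within distance $e$ of the rectangle spanned by its end
values.

Between the points nearest to $p(t_j)$ and $p(t_{j-1})$ the polygon has at
most one corner, and hence zero excess. Between $0$ and a point of $S_m$ its
excess is at most $3\ell_{m+2}$. Since $T\le\tau_0$, the excesses of the pieces
of the competitor add up to at most
\[\varepsilon=2\sum_{j<n}\delta_j+3\ell_{m+2}.\]
By \eqref{gate} and the induction hypothesis,
\be\label{eps}
\varepsilon\le4\eta_0N+3\ell_{m+2},\qquad \varepsilon\le\sigma_{2m}/10.
\ee

We now bound $\int\nu$ on each piece in terms of its excess $e$. We use that
$|\alpha|,|\beta|\le1$, and we relabel the planar coordinates by a signed
permutation when convenient.

\emph{Straight pieces: $j=2k+1$, or $j=k=0$.} Both ends are near $S_k$. Say
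that $b_k=\epsilon_1$. Then $\alpha=x>0$ on the piece. Only leftward and
vertical motions contribute to $\nu$, so that
$\int\nu\le e+\delta_j+\delta_{j-1}$.

\emph{Corner pieces: $j=2k$ with $k\ge1$.} Say that $b_k=\epsilon_1$ and
$b_{k-1}=\epsilon_2$. By \eqref{eps}, on the piece
\[0.59\ell_k\le x\le1.1\ell_k,\qquad -\sigma_{2k}<y\le0.31\ell_{k-1}.\]
Only the terms of indices $2k$ and $2k-1$ in $\omega$ can be nonzero there,
and $v_{2k}=\epsilon_2$, $v_{2k-1}=\epsilon_1$. Hence $\alpha>0$ and
$\beta\ge y$. Where $y\le0$ we have $\kappa_0(|p|/\ell_k)=1$, so that
$\beta=y+\sigma_{2k}>0$. Only leftward and downward motions contribute, and
$\int\nu\le e$.

\emph{The initial piece, for $n=2m+1$ or $n=0$.} Say that $b_m=\epsilon_1$.
The leftward and vertical motions total at most
$e+2\ell_{m+1}+\delta_{n-1}$. Since $|p|\le2\ell_m$ and $v_{2m},v_{2m+1}$ are
vertical, we have $\alpha\ge x-\sigma_{2m+2}$. The rightward motion in
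$\{x<\sigma_{2m+2}\}$ is at most $\sigma_{2m+2}+e$. As
$\ell_{m+1}\le\eta_n^{10}$, we get
\[\int\nu\le2e+\delta_{n-1}+3\eta_n^{10}.\]

\emph{The initial piece, for $n=2m+2$.} Say that $b_m=\epsilon_1$ and
$b_{m+1}=\epsilon_2$. The leftward and downward motions total at most
$e+\delta_{n-1}$. Since $|p|\le0.4\ell_m$, only the terms of index at least
$2m+1$ in $\omega$ matter, and $v_{2m+1}=\epsilon_2$, $v_{2m+2}=\epsilon_1$.
Hence $\alpha\ge x-\sigma_{2m+3}$ and $\beta\ge y-\sigma_{2m+3}$, where
$\sigma_{2m+3}=\eta_n^{10}$. Arguing as in the previous case,
\[\int\nu\le2e+2\delta_{n-1}+2\eta_n^{10}.\]

Summing over the pieces and using \eqref{eps}, we obtain
\[N\le C\varepsilon+3\eta_n^{10}\le C\eta_0N+C\eta_n^{10},\]
with $C$ independent of $n$. For $\ell_0$ small this gives $N\le\eta_n^9$ and
completes the induction.

Thus $N=0$. By Lemmas~\ref{l:cubic} and~\ref{l:gate}, $\Pi$ vanishes along the
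competitor and $\delta_j=0$ for every $j$. Letting $n\to\infty$, we have
$\varepsilon\to0$. So every piece $[t_j,t_{j-1}]$ has zero excess, $t_j\to0$,
and $T=\tau_0$. In particular, the straight pieces lie on the polygon.

It remains to identify the corner pieces. Consider the straight piece
$[t_{2k+1},t_{2k}]$, say with $S_k$ horizontal. On it $A-\xi(y)$ is constant,
while $B-\zeta(x)=B$ is strictly monotone, and $\alpha\beta\ne0$ near its
ends. Since $\alpha\beta Q\equiv0$, we get $A=\xi(y)$. Therefore, at every
$p(t_j)$, the coordinate $z$ has the same value as along the candidate. Each
corner piece is then a path, monotone in $x$ and $y$, with the same ends and
the same increment of $z$ as the corresponding corner of the polygon. The two
paths enclose zero area, and so they coincide. \hfill$\square$

\section{Conclusion}

The five-arc bound for trajectories along which both controls switch does not
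extend to dimension four under the independence of $X_1$, $X_2$, and $X_{12}$.
One polynomial integrator added to the Heisenberg system makes an infinite
repetition of the four-vertex cycle uniquely time-optimal. A suitable smooth
integrator does the same for any prescribed sequence of consecutively adjacent
vertices. In particular, the reduction of time-optimal trajectories to
finitely many single-input pieces, which holds for analytic bracket-generating
pairs of independent vector fields up to dimension three, fails in dimension
four.

In our examples the origin is a highly degenerate point, and the lengths of the
arcs decay at least doubly exponentially. We have not determined the smallest
step in which an optimal square spiral can occur, nor whether in dimension
four its center can be an interior point of a minimizer.

\begin{thebibliography}{xx}

\bibitem[Agrachev and Sachkov(2004)]{AgSa}
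A.A. Agrachev and Yu.L. Sachkov.
\emph{Control Theory from the Geometric Viewpoint}. Springer, 2004.

\bibitem[Agrachev and Sigalotti(2003)]{AS}
A.A. Agrachev and M. Sigalotti.
On the local structure of optimal trajectories in $\RR^3$.
\emph{SIAM J. Control Optim.}, 42:513--531, 2003.

\bibitem[Ardentov et~al.(2018)]{ALS}
A. Ardentov, E. Le~Donne, and Yu. Sachkov.
Sub-Finsler geodesics on the Cartan group. arXiv:1810.05431, 2018.

\bibitem[Barilari et~al.(2015)]{BBLDS}
D. Barilari, U. Boscain, E. Le~Donne, and M. Sigalotti.
Sub-Finsler structures from the time-optimal control viewpoint for some
nilpotent distributions. arXiv:1506.04339, 2015.

\bibitem[Belotto~da~Silva et~al.(2018)]{BFPR}
A. Belotto~da~Silva, A. Figalli, A. Parusi\'nski, and L. Rifford.
Strong Sard conjecture and regularity of singular minimizing geodesics for
analytic sub-Riemannian structures in dimension 3. arXiv:1810.03347, 2018.

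\bibitem[Breuillard and Le~Donne(2013)]{BLD}
E. Breuillard and E. Le~Donne.
On the rate of convergence to the asymptotic cone for nilpotent groups and
subFinsler geometry.
\emph{Proc. Natl. Acad. Sci. USA}, 110:19220--19226, 2013.

\bibitem[Cavallucci et~al.(2026)]{CLN}
N. Cavallucci, E. Le~Donne, and S. Nicolussi~Golo.
Carnot geodesics with H\"older controls. arXiv:2610.38481, 2026.

\bibitem[Chitour et~al.(2025)]{CJ}
Y. Chitour, F. Jean, R. Monti, L. Rifford, L. Sacchelli, M. Sigalotti, and
A. Socionovo.
Not all sub-Riemannian minimizing geodesics are smooth.
arXiv:2501.18920, 2025.

\bibitem[Fuller(1963)]{Fuller}
A.T. Fuller.
Study of an optimum non-linear control system.
\emph{J. Electronics Control}, 15:63--71, 1963.

\bibitem[Hakavuori and Le~Donne(2016)]{HL}
E. Hakavuori and E. Le~Donne.
Non-minimality of corners in subriemannian geometry.
\emph{Invent. Math.}, 206:693--704, 2016.

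\bibitem[Le~Donne et~al.(2024)]{LPS}
E. Le~Donne, N. Paddeu, and A. Socionovo.
Metabelian distributions and sub-Riemannian geodesics.
arXiv:2405.14997, 2024.

\bibitem[Liu and Sussmann(1995)]{LS}
W. Liu and H.J. Sussmann.
Shortest paths for sub-Riemannian metrics on rank-two distributions.
\emph{Mem. Amer. Math. Soc.}, 118(564), 1995.

\bibitem[Lokutsievskiy and Zelikin(2025)]{LZ}
L.V. Lokutsievskiy and M.I. Zelikin.
Finsler and sub-Finsler geodesics with chattering. arXiv:2505.24474, 2025.

\bibitem[Monti and Socionovo(2021)]{MS}
R. Monti and A. Socionovo.
Non-minimality of spirals in sub-Riemannian manifolds.
arXiv:2101.10940, 2021.

\bibitem[Rossi et~al.(2026)]{RSS}
T. Rossi, A.J.A. Schiavoni~Piazza, and A. Socionovo.
Interior singularity and branching of geodesics in real-analytic
sub-Riemannian manifolds. arXiv:2603.23068, 2026.

\bibitem[Sigalotti(2019)]{Sig}
M. Sigalotti.
Bounds on time-optimal concatenations of arcs for two-input driftless 3D
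systems. arXiv:1911.10811, 2019.

\bibitem[Sussmann(1986)]{Sus}
H.J. Sussmann.
A weak regularity theorem for real analytic optimal control problems.
\emph{Rev. Mat. Iberoamericana}, 2:307--317, 1986.

\end{thebibliography}

\end{document}
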